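# On optimal prediction errors in autoregressions with unit roots and trends

Claude

*Autonomous unpublished manuscript*

**Abstract:** For least squares in unit root models, the $1/n$ term of the final prediction error (FPE) and the $\log n$ term of the accumulated prediction error (APE) are known to carry the same constant. We show that this fails for minimax prediction. Consider nonexplosive Gaussian AR($p$) models started at zero, with known variance and a polynomial trend having $d$ bounded coefficients. For $d\ge1$, the minimax APE constant is $d^2+(2d-1)p$, while the minimax FPE constant is finite and at least $(p+d)^2$. The latter equals $(p+d)^2$ if the roots can approach the unit circle only nontangentially at 1 and the leading trend coefficient is bounded away from zero. With an intercept, one constant is then the square of the other. Moreover, for $d\geq1$, no predictor with the optimal APE constant has an excess FPE that is uniformly $O(1/n)$. For $d=0$, the APE constant is $p$ and the FPE constant is strictly larger.

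## 1. Introduction

Consider the autoregression

$$(1.1)\qquad y_t=\tau_t+\sum_{i=1}^p\phi_iy_{t-i}+\varepsilon_t,\qquad \tau_t=\sum_{i=0}^{d-1}\mu_it^i,\qquad t\ge1,$$

where $y_t=0$ for $t\le0$ and the $\varepsilon_t$ are independent $N(0,\sigma^2)$ variables with known $\sigma$. The integers $p\ge1$ and $d\ge0$ are fixed, and $k=p+d$. Thus $d=1$ gives an intercept and $d=2$ a linear trend. Write

$$\Phi(z)=1-\sum_i\phi_iz^i=\prod_{j=1}^p(1-\lambda_jz),$$

and call the $\lambda_j$ the roots. With $\theta=(\mu',\phi')'$ and $x_t=(1,t+1,\dots,(t+1)^{d-1},y_t,\dots,y_{t-p+1})'$, the model reads $y_{t+1}=\theta'x_t+\varepsilon_{t+1}$. Put

$$V_n=\sum_{t=0}^{n-1}x_tx_t',\quad M_n=\sum_{t=0}^{n-1}x_t\varepsilon_{t+1},\quad h_n=x_n'V_n^{-1}x_n,\quad e_n=x_n'V_n^{-1}M_n .$$

The least squares forecast of $y_{n+1}$ is $\theta'x_n+e_n$.

A predictor is any sequence of measurable functions $\hat y_{n+1}$ of $y_1,\dots,y_n$. Its excess FPE (Akaike [1]) and its expected excess APE (Rissanen [15]) are

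$$F_n(\theta)=\sigma^{-2}E(y_{n+1}-\hat y_{n+1})^2-1,\qquad A_n(\theta)=\sum_{t=0}^{n-1}F_t(\theta).$$

Its *FPE constant* and *APE constant* on a parameter set are

$$\limsup_{n\to\infty}\ n\sup_\theta F_n(\theta)\qquad\text{and}\qquad\limsup_{n\to\infty}\ \sup_\theta A_n(\theta)/\log n .$$

Their infima over all predictors are denoted by $\kappa_F$ and $\kappa_A$.

Fix $K>1$. We use the full nonexplosive class

$$\Theta=\{\theta:\ |\lambda_j|\le1,\ |\mu_i|\le K\sigma\ \text{ for all } i,j\}$$

and, when $d\ge1$, its subclass

$$\Theta_1=\{\theta\in\Theta:\ |1-\lambda_j|\le K(1-|\lambda_j|)\text{ for all }j,\ \ |\mu_{d-1}|\ge\sigma/K\}.$$

The class $\Theta_1$ allows any number of roots at or near 1, and excludes seasonal unit roots.

For the random walk, Wei [19] and Ing [10] found that least squares has the constant 2 in the APE and in the FPE, respectively. Ing and Sin [11] extended this coincidence to regressions on a unit root process. FPE formulas for integrated and for trending models are in [12] and [23]. These results concern least squares at a fixed parameter. Hansen [9] showed that least squares forecasts can be improved near a unit root. The lower bounds of Rissanen [15] and Ploberger and Phillips [14] apply to all procedures, but they are cumulative and allow small exceptional sets of parameters.

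We ask whether the coincidence holds for the best possible predictors, and whether one predictor can be best in both senses. Define

$$\kappa=d^2+\nu p,\qquad \nu=\max(1,2d-1).$$

The answers are as follows.

1. $\kappa_A(\Theta)=\kappa$, and for $d\ge1$ also $\kappa_A(\Theta_1)=\kappa$ (Theorem 1).
2. For $d\ge1$, $\kappa_F(\Theta_1)=k^2=\kappa+p(p+1)$, and least squares attains this value. Also $k^2\le\kappa_F(\Theta)<\infty$ (Theorem 2).
3. For $d=0$, $p<\kappa_F(\Theta)<\infty$ (Theorem 3).
4. For $d\ge1$, every predictor with the optimal APE constant has an *infinite* FPE constant, on either class. On $\Theta_1$ the trade-off between the two is exponential (Theorem 4).

With an intercept, the two constants on $\Theta_1$ are $p+1$ and $(p+1)^2$. The reason is that root configurations within $1/n$ of 1 contain only about $n^{p/2}$ distinguishable models, so the total cost of learning them is small. They become distinguishable late, however, and the cost is then paid at a high rate.

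Section 2 treats the APE, Section 3 the FPE, and Section 4 the conflict between them. By rescaling we take $\sigma=1$. The positive constants $c,C$ may change from line to line and never depend on $n$ or $\theta$. We write $\Delta$ for the forward difference and $\Gamma_n=EV_n$.

## 2. An asymptotic expression for the optimal APE

Three lemmas are needed. The first gives moment bounds that are uniform over all nonexplosive roots.

**Lemma 1.** *For every $q\ge1$ there are $n_0$ and $C$ such that, for $n\ge n_0$ and $\theta\in\Theta$, the $L^q$ norms of*

$$\|\Gamma_n^{1/2}V_n^{-1}\Gamma_n^{1/2}\|,\qquad |\Gamma_n^{-1/2}M_n|,\qquad \sqrt n\,|\Gamma_n^{-1/2}x_n|$$

*are at most $C$. Consequently every fixed moment of $nh_n$ and of $ne_n^2$ is uniformly bounded for large $n$.*

*Proof.* Let $\zeta_1,\dots,\zeta_k$ consist of $d$ ones and $\lambda_1,\dots,\lambda_p$. Let $\mathcal S$ be the space of sequences $(f_t)_{t\ge0}$ satisfying the linear recurrence with these characteristic roots. The vector $x_t$ follows a first order recursion whose matrix has eigenvalues $\zeta_j$. By the Cayley–Hamilton theorem, for $b\in\mathbb R^k$,

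$$(2.1)\qquad b'x_t=f_t+\sum_{j=0}^{t-1}g_j\varepsilon_{t-j},\qquad f,g\in\mathcal S .$$

Write $(b'x_t)_{t<n}=f+T_n\varepsilon$, and put

$$\|f\|^2=\sum_{t<n}|f_t|^2,\qquad G_t=\sum_{j<t}g_j^2,\qquad H_n=\operatorname{tr}T_n'T_n=\sum_{t<n}G_t .$$

Then $b'\Gamma_nb=\|f\|^2+H_n$. This is positive when $b\neq0$ and $n\ge2k$, because $(y_1,\dots,y_p)$ has a nonsingular covariance matrix.

The polynomial $\prod_j(w^l-\zeta_j^l)$ is a multiple of $\prod_j(w-\zeta_j)$. Hence $|f_t|\le2^k\max_{1\le i\le k}|f_{t-il}|$ for $1\le l\le t/k$. Squaring and averaging over $l$ gives the first of the following bounds, and iterating it gives the second:

$$(2.2)\qquad |f_t|^2\le\frac Ct\sum_{s<t}|f_s|^2\quad(t\ge k),\qquad \sum_{s<n}|f_s|^2\le C\Big(\frac nm\Big)^C\sum_{s<m}|f_s|^2\quad(n\ge m\ge k).$$

Applied to $g$, they yield

$$(2.3)\qquad cnG_n\le H_n\le nG_n\qquad(n\ge2k).$$

Thus $Ex_nx_n'\preceq C\Gamma_n/n$. Also $EM_nM_n'=\Gamma_n$. Moments of Gaussian polynomials of degree at most two are equivalent, so the last two bounds of the lemma follow.

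For the first bound, let $b'\Gamma_nb=1$ and $0<\eta\le1/16$, and fix an integer $L$. We claim that

$$(2.4)\qquad P(b'V_nb\le\eta)\le C_L\eta^{L/4}\qquad(n\ge2kL).$$

If $H_n\le\sqrt\eta$, the event forces $|T_n\varepsilon|\ge1/2$, which has probability at most $C_LH_n^L$. Otherwise take $L$ consecutive blocks of length $m=\lfloor n/L\rfloor$. Given the past, a block contributes $|u+T_m\varepsilon|^2$ to $b'V_nb$, for some fixed $u$. By the exponential Markov inequality, this contribution is at most $\eta$ with conditional probability at most

$$e^{1/2}\det(I+T_m'T_m/\eta)^{-1/2}\le2(\eta/H_m)^{1/2}.$$

Since $H_m\ge c_LH_n$ by (2.2) and (2.3), we get (2.4).

The trace of $\tilde V=\Gamma_n^{-1/2}V_n\Gamma_n^{-1/2}$ has bounded moments of all orders. If $\operatorname{tr}\tilde V\le1/\eta$ and $\lambda_{\min}(\tilde V)\le\eta$, then $u'\tilde Vu\le4\eta$ at some point of a fixed $\eta$-net of the unit sphere. The net needs at most $(3/\eta)^k$ points, so $P\{\lambda_{\min}(\tilde V)\le\eta\}\le C_L\eta^{L/4-k}$. Take $L>4(k+q)$. □

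**Remark 1.** Negative moment bounds of this kind, at a fixed parameter, underlie [6], [10] and [11]. The use of blocks and a net follows those papers and [16].

**Lemma 2.** *For $n\ge3$ there is a set $\mathcal N_n\subset\mathbb R^k$ with at most $Cn^{\kappa/2}(\log n)^C$ points such that every $\theta\in\Theta$ has some $\bar\theta\in\mathcal N_n$ with $(\bar\theta-\theta)'\Gamma_n(\theta)(\bar\theta-\theta)\le C$.*

*Proof.* Put $r=1-1/n$. For $|\lambda|\le1$ define

$$\gamma=1-r|\lambda|,\qquad\omega=|1-r\lambda|,\qquad\delta=\sqrt\gamma\,\min(n^{-1/2},\omega^d).$$

Then $1/n\le\gamma\le\omega\le2$ and $\delta\le\gamma$. Divide the disk into $O(\log^2n)$ cells according to the dyadic sizes of $\gamma$ and $\omega$. A cell has a $\delta$-net of size $C\gamma\omega/\delta^2\le Cn^\nu$. Its real points have a real $\delta$-net of size $C\gamma/\delta\le Cn^{\nu/2}$.

Replace each root $\lambda$ by a net point $\tilde\lambda$ with $|\lambda-\tilde\lambda|\le\delta$, preserving real roots and conjugate pairs. The resulting polynomial $\tilde\Phi$ takes at most $Cn^{\nu p/2}(\log n)^C$ values.

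Let $\|\cdot\|_r$ be the quadratic mean on $|z|=r$. We claim that $\Psi=\tilde\Phi/\Phi$ satisfies

$$(2.5)\qquad \sup_{|z|=r}|\Psi|\le C,\qquad\|\Psi-1\|_r\le Cn^{-1/2},\qquad\Psi=P+(1-z)^dW,$$

where $P$ is a polynomial with bounded degree and coefficients, and $W$ is analytic in the unit disk with $\|W\|_r\le C$. These three properties together are preserved by products. So it suffices to treat one factor $1+(\lambda-\tilde\lambda)z/(1-\lambda z)$.

The first two properties follow from $|1-\lambda z|\ge\gamma$ and $\|(1-\lambda z)^{-1}\|_r\le\gamma^{-1/2}$. The third follows from $|z-r|\le2|1-z|$ on $|z|=r$ and

$$\frac1{1-\lambda z}=\sum_{i<d}\frac{\lambda^i(z-r)^i}{(1-\lambda r)^{i+1}}+\frac{\lambda^d(z-r)^d}{(1-\lambda r)^d(1-\lambda z)}.$$

Since $\Psi$ has real coefficients, $P$ and $W$ can be taken to have real coefficients.

The generating function of the trend is

$$(2.6)\qquad \sum_{t\ge1}\tau_tz^{t-1}=\frac{R(z)}{(1-z)^d},$$

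where $R$ has degree less than $d$ and bounded coefficients. Divide $PR$ by $(1-z)^d$. By (2.5), the filtered sequence $\Psi\tau$ is a polynomial trend of degree less than $d$ with bounded coefficients, plus a sequence whose first $n$ terms have a bounded sum of squares.

Round the coefficient of $t^i$ in this trend to a multiple of $n^{-i-1/2}$, and call the result $\tilde\tau$. There are at most $Cn^{d^2/2}$ possibilities. If $\bar\theta$ corresponds to $(\tilde\tau,\tilde\Phi)$, then

$$(\theta-\bar\theta)'x_{t-1}=\{(\Psi-1)\varepsilon+\Psi\tau-\tilde\tau\}_t .$$

The expected sum of squares over $t\le n$ is at most $Cn\|\Psi-1\|_r^2+C\le C$. □

The lower bounds for $d\ge1$ all come from one family of priors. For $s\in\mathbb C^l$, let $\mathcal E(s)$ be the solution space of $\prod_j(d/du-s_j)\varphi=0$, and put

$$\Lambda(s)=\sup_{0\ne\varphi\in\mathcal E(s)}|\varphi(1)|^2\Big/\int_0^1|\varphi|^2 .$$

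Using the basis determined by initial conditions, one sees that $\Lambda$ is smooth. The Legendre polynomials give $\Lambda(0)=\sum_{i<l}(2i+1)=l^2$.

For given $n$, define new affine coordinates $\beta=(\mu',\alpha')'$ by

$$\prod_{j=1}^p(s-s_j)=s^p+\alpha_1s^{p-1}+\dots+\alpha_p,\qquad s_j=n(\lambda_j-1).$$

Fix $0<\rho\le1$. Choose a closed box of values of $\beta$, with nonempty interior and not depending on $n$, on which $|\mu_i|\le K$, $\mu_{d-1}\ge1/K$, and the $s_j$ are distinct points of $(-\rho,0)$. Give the coordinates independent densities, each proportional to one arch of $\cos^2$. This defines a prior $\pi_n$ on $\Theta_1$. Let $I_t$ be the mutual information between $\theta\sim\pi_n$ and $(y_1,\dots,y_t)$.

**Lemma 3.** *Let $d\ge1$ and $D_n=\operatorname{diag}(n^{1/2},n^{3/2},\dots,n^{d-1/2};\,n^{d-1/2}I_{p\times p})$. In the coordinates $\beta$, uniformly on the box, $\Gamma_n\succeq cD_n^2$ for large $n$, and $nh_n\to\Lambda(0,\dots,0,s_1,\dots,s_p)$ in probability, with $d$ zeros. Moreover, with $m=\lfloor n^{1/(d+1)}\rfloor$,*

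$$(2.7)\qquad 2I_n\ge\kappa\log n-C,\qquad 2I_m\le d^2\log m+C .$$

*Proof.* The regressor of $\alpha_i$ is $-v_{i,t}$, where $v_{i,t}=n^{-i}\Delta^{p-i}y_{t+1-p}$. Model (1.1) becomes

$$n\Delta v_{1,t}=\tau_{t+1}-\sum_i\alpha_iv_{i,t}+\varepsilon_{t+1},\qquad n\Delta v_{i,t}=v_{i-1,t}\quad(i\ge2),$$

with zero initial values. This is an Euler scheme whose accumulated noise is $O(n^{-1/2})$. Hence $n^{1-d}v_{i,\lfloor nu\rfloor}\to w_i(u)$ in $L^2$, uniformly in $u\in[0,1]$ and in $\beta$, where

$$w_1'=\mu_{d-1}u^{d-1}-\sum_i\alpha_iw_i,\qquad w_i'=w_{i-1}\quad(i\geq2),\qquad w_i(0)=0 .$$

The function $w_i$ vanishes at zero to order exactly $d-1+i$. So $1,u,\dots,u^{d-1},w_1,\dots,w_p$ form a basis of $\mathcal E(0,\dots,0,s_1,\dots,s_p)$. Up to signs, $D_n^{-1}V_nD_n^{-1}$ converges in $L^1$ to their Gram matrix. This proves the first two assertions.

Lemma 1 does not depend on the choice of affine coordinates. It therefore gives $E|D_n(\hat\beta-\beta)|^2\le C$ for the least squares estimate $\hat\beta$. The conditional entropy of $\beta$ given the data is then at most $C-\log\det D_n$. Since $\det D_n^2=n^\kappa$, the first part of (2.7) follows.

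Gronwall's inequality gives $Ev_{i,t}^2\le Ct^{2d}/n^2$, so $\sum_{t<m}Ev_{i,t}^2\le C$. Replace $\alpha$ by zero and round $\mu_i$ to a multiple of $m^{-i-1/2}$. This changes the law of $y_1,\dots,y_m$ by a bounded Kullback–Leibler divergence, and leaves at most $Cm^{d^2/2}$ laws. The information $I_m$ is at most the average divergence from their uniform mixture, which gives the second part. □

**Theorem 1.** *There is a predictor with $\sup_\Theta A_n\le\kappa\log n+O(\log\log n)$. Every predictor has $\sup_\Theta A_n\ge\kappa\log n-C$. For $d\ge1$ this lower bound also holds on $\Theta_1$.*

*Proof.* The quantity $F_t/2$ is the expected Kullback–Leibler divergence of $N(\theta'x_t,1)$ from $N(\hat y_{t+1},1)$. Its prior mean is therefore at least the conditional mutual information of $\theta$ and $y_{t+1}$ given the past. So every predictor satisfies

$$(2.8)\qquad \int\sum_{t=l}^{n-1}F_t\,d\pi_n\ge2(I_n-I_l),\qquad0\le l<n .$$

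With $l=0$, (2.7) gives the lower bound for $d\ge1$. For $d=0$, use a fixed smooth prior on a small box around $\phi=0$. There $\Gamma_n\succeq cnI$, and the same entropy argument gives $2I_n\ge p\log n-C$.

For the upper bound we apply exponential weighting [18] to nets, as in [22]. Give each point of $\mathcal N_{2^i}$, $i\ge2$, the initial weight $\{i(i-1)|\mathcal N_{2^i}|\}^{-1}$. Before a fixed large time $n_0$ predict zero, at bounded cost.

For $t\ge n_0$, let $b_t\in[0,t^{-1/3}]$ be a function of $y_1,\dots,y_t$. Let $f_{j,t}$ be the forecast of the $j$th net point, truncated to within $b_t$ of the least squares forecast. Predict by the weighted mean $\hat y_{t+1}=\sum_jw_{j,t}f_{j,t}$. After observing $y_{t+1}$, multiply $w_{j,t}$ by $\exp\{-(y_{t+1}-f_{j,t})^2/2\}$ and renormalize.

Put $u_j=f_{j,t}-\hat y_{t+1}$, $\delta_t=\theta'x_t-\hat y_{t+1}$, and

$$Z_t=\sum_jw_{j,t}\exp\{(\delta_t+\varepsilon_{t+1})u_j-u_j^2/2\}.$$

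The $u_j$ have weighted mean zero and range at most $2b_t$. Jensen's inequality and Hoeffding's lemma give

$$E(\log Z_t\mid y_1,\dots,y_t)\le\log\sum_jw_{j,t}e^{\delta_tu_j}\le b_t^2\delta_t^2/2 .$$

On the other hand, telescoping shows that for every $j$,

$$2\sum_t\log Z_t\ge2\log w_{j,n_0}+\sum_t\{(y_{t+1}-\hat y_{t+1})^2-(y_{t+1}-f_{j,t})^2\}.$$

Since $|\delta_t|\le|e_t|+b_t$, Lemma 1 gives $Eb_t^2\delta_t^2\le Ct^{-4/3}$. Taking expectations, we obtain

$$\sum_tE\delta_t^2\le-2\log w_{j,n_0}+\sum_tE(f_{j,t}-\theta'x_t)^2+C .$$

Choose $j$ by Lemma 2 from the net with $n\le2^i<2n$. Truncation increases its squared error by at most $e_t^21\{|e_t|>b_t\}$. Hence, for large $n$,

$$(2.9)\qquad A_n(\theta)\le\kappa\log n+C\log\log n+\sum_{t=n_0}^{n-1}E\{e_t^2;\,|e_t|>b_t\}.$$

With $b_t=t^{-1/3}$, the summand is at most $t^{2/3}Ee_t^4\le Ct^{-4/3}$. □

## 3. An asymptotic expression for the optimal FPE

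We first show that polynomials are the hardest nonexplosive exponential sums to extrapolate.

**Lemma 4.** *If $s\in\mathbb C^l$ and $\operatorname{Re}s_j\le0$ for all $j$, then $\Lambda(s)\le l^2$.*

*Proof.* Let $\Pi$ be the orthogonal projection of $L^2[0,1]$ onto $\mathcal E(s)$, with kernel $\Pi(t,u)$. Then $\Lambda=\Pi(1,1)$. Let $\varrho_j=\partial\Lambda/\partial s_j$ be the Wirtinger derivative. Summing $|\varphi(1)|^2-|\varphi(0)|^2=2\operatorname{Re}\langle\varphi',\varphi\rangle$ over an orthonormal basis gives

$$(3.1)\qquad \Pi(1,1)-\Pi(0,0)=2\sum_j\operatorname{Re}s_j .$$

By scaling and translation, the reproducing kernel of $\mathcal E(s)$ in $L^2[1-T,1]$ has the value $\Lambda(Ts)/T$ at $(1,1)$. Differentiating the inverse Gram matrix shows that the $T$-derivative of this value at $T=1$ is $-|\Pi(1,0)|^2$. Thus

$$(3.2)\qquad \Lambda=|\Pi(1,0)|^2+2\operatorname{Re}\sum_js_j\varrho_j .$$

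Suppose first that the $s_j$ are distinct. Let $\varphi_j\in\mathcal E(s)$ be biorthogonal to the functions $e^{s_jt}$, and let $\psi_j=(I-\Pi)(te^{s_jt})$. Differentiating the formula for an orthogonal projection gives $\partial\Pi(t,u)/\partial s_j=\psi_j(t)\overline{\varphi_j(u)}$. With (3.1), this yields

$$(3.3)\qquad \psi_j(1)\overline{\varphi_j(1)}=\varrho_j,\qquad\psi_j(0)\overline{\varphi_j(0)}=\varrho_j-1 .$$

If $X$ is multiplication by $t$, then $(I-\Pi)X\Pi$ has kernel $\sum_j\psi_j(t)\overline{\varphi_j(u)}$. Subtracting the adjoint gives $X\Pi-\Pi X$, whose kernel is $(t-u)\Pi(t,u)$. At $(1,0)$ this reads

$$(3.4)\qquad \Pi(1,0)=\sum_j\{\psi_j(1)\overline{\varphi_j(0)}-\varphi_j(1)\overline{\psi_j(0)}\}.$$

Let $s^{(j)}$ be $s$ with $s_j$ deleted, and put $\iota_j=\Lambda(s)-\Lambda(s^{(j)})$. The function $\varphi_j$ spans $\mathcal E(s)\ominus\mathcal E(s^{(j)})$. By (3.1),

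$$|\varphi_j(1)|^2=\iota_j\|\varphi_j\|^2,\qquad|\varphi_j(0)|^2=(\iota_j+2|\operatorname{Re}s_j|)\|\varphi_j\|^2.$$

Whenever all $\iota_j>0$, (3.3) and (3.4) therefore give

$$(3.5)\qquad |\Pi(1,0)|\le\sum_j\big(r_j|\varrho_j|+r_j^{-1}|1-\varrho_j|\big),\qquad r_j=(1+2|\operatorname{Re}s_j|/\iota_j)^{1/2}.$$

Similarly, $\psi_j$ spans $\mathcal E(s,s_j)\ominus\mathcal E(s)$. If $\operatorname{Re}s_j=0$, then (3.1) gives $|\psi_j(1)|=|\psi_j(0)|$ and $|\varphi_j(1)|=|\varphi_j(0)|$. By (3.3), $|\varrho_j|=|1-\varrho_j|$, that is,

$$(3.6)\qquad \operatorname{Re}\varrho_j=1/2\quad\text{if }\operatorname{Re}s_j=0 .$$

Both (3.5) and (3.6) extend by continuity to repeated exponents.

Now use induction on $l$, starting with $\Lambda=0$ for $l=0$. Suppose $\Lambda(s^0)>l^2$ at some admissible $s^0$. The averaging argument for (2.2), with a continuous step length, shows that $\Lambda$ is bounded on the admissible set. So

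$$\Lambda(s)-\epsilon\sum_j\log(1+|s_j|^2)$$

attains its maximum there, at a point $s$. For small $\epsilon>0$ we have $\Lambda(s)\ge\Lambda(s^0)-O(\epsilon)>l^2$. The induction hypothesis then gives $\iota_j>1$, and so $1\le r_j\le(1+2|s_j|)^{1/2}$.

If $\operatorname{Re}s_j<0$, the first order condition is $\varrho_j=\epsilon\bar s_j/(1+|s_j|^2)$. If $\operatorname{Re}s_j=0$, the imaginary part of this equation holds, together with (3.6) and $r_j=1$. In both cases the $j$th term of (3.5) is at most $1+C\epsilon$, and $\operatorname{Re}(s_j\varrho_j)\le\epsilon$. By (3.2), $\Lambda(s)\le l^2+O(\epsilon)$. Letting $\epsilon\to0$ contradicts $\Lambda(s^0)>l^2$. □

**Remark 2.** Erdélyi [5] proves this inequality for real exponents and conjectures it in general. He also records the bound $(\pi l/2)^2$, which comes from work of Kós and Denisov. We need complex exponents because $\Theta_1$ allows complex roots near 1.

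A drift makes least squares asymptotically normal at a unit root (West [20]). The next lemma is a uniform version, with a sharp bound on the leverage.

**Lemma 5.** *Let $d\ge1$ and $\xi_n=\sqrt n\,\Gamma_n^{-1/2}x_n$. Given any sequence of sample sizes tending to infinity and any parameters $\theta_n\in\Theta_1$, there is a subsequence along which*

$$(\Gamma_n^{-1/2}V_n\Gamma_n^{-1/2},\ \Gamma_n^{-1/2}M_n,\ \xi_n)\Longrightarrow(I,Z,\xi),$$

*where $Z\sim N(0,I)$ is independent of $\xi$ and $E|\xi|^2\le k^2$.*

*Proof.* Use the notation of the proof of Lemma 1. After reordering and passing to a subsequence, $n(\zeta_j-1)\to s_j$ for $j\le l$, and $n|\zeta_j-1|\to\infty$ for $j>l$. Here $\operatorname{Re}s_j\le0$.

*Sequences in $\mathcal S$.* Put $r=1-1/n$ and $a_j=r\zeta_j$. The set $\Omega_K=\{w:|1-w|\le K(1-|w|)\}$ is convex and contains zero, so it contains the $a_j$. The Takenaka–Malmquist sequences

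$$E_{j,t}=\frac1{2\pi i}\oint_{\partial\Omega_{2K}}w^t\,\frac{\sqrt{1-|a_j|^2}}{w-a_j}\prod_{m<j}\frac{1-\bar a_mw}{w-a_m}\,dw$$

form an orthonormal basis, in $\ell^2$, of $\{(r^tf_t):f\in\mathcal S\}$. By (2.2), the coordinates of $(r^tf_t)$ are at most $C\|f\|$ in modulus.

On the contour, $|1-a_j|\le|1-w|/2+K|w-a_j|$. It follows that $|w-a_j|\ge c(|1-w|+|1-a_j|)$. The integrand is thus at most

$$Ce^{-ct|1-w|}\min(|1-w|^{-1/2},|1-a_j|^{-1/2})$$

in modulus. By convexity, the part of the contour within distance $u$ of 1 has length at most $2\pi u$. Integrating gives

$$|E_{j,t}|\le C\min\{(t+1)^{-1/2},\ (t+1)^{-1}|1-a_j|^{-1/2}\},\qquad|\Delta E_{j,t}|\le C(t+1)^{-3/2}.$$

Consequently,

$$(3.7)\qquad |\Delta f_t|\le C(t+1)^{-3/2}\|f\|\qquad(f\in\mathcal S,\ t\le2n).$$

For $j>l$ and $u>0$, the first bound gives $\sqrt nE_{j,\lfloor nu\rfloor}\to0$. For $j\le l$, move the contour to a circle of radius $C/n$ about 1 and substitute $w=1+s/n$. Then $\sqrt n\,r^{-t}E_{j,t}$, at $t=\lfloor nu\rfloor$, converges to a member of $\mathcal E(s_1,\dots,s_l)$.

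So if $\|f\|\le1$, the functions $\sqrt nf_{\lfloor nu\rfloor}$ converge on $(0,1]$, along subsequences, to members of $\mathcal E(s_1,\dots,s_l)$. By Fatou's lemma the limits have $L^2$ norm at most one. Lemma 4 gives

$$(3.8)\qquad \limsup_n\ \sup_{\|f\|\le1}n|f_n|^2\le l^2 .$$

When $l=k$, the small circle also shows that (3.7) holds with $n^{-3/2}$ in place of $(t+1)^{-3/2}$.

*The random part has short memory.* Let $b'\Gamma_nb\le1$ in (2.1). Then $\|f\|\le1$, and $G_n\le C/n$ by (2.3). The sequence $f_t$ is a polynomial of degree less than $d$ plus $\sum_{j<t}g_j\tau_{t-j}$. With $R(z)=\sum_i R_iz^i$ from (2.6), this gives

$$\Delta^df_j=\sum_{i<d}R_i\,g_{j+d-1-i},\qquad\sum_iR_i=(d-1)!\,\mu_{d-1}.$$

Since $|\mu_{d-1}|\ge1/K$, it follows that $|g_j|\le C\sum_{i<d}(|\Delta f_{j+i}|+|\Delta g_{j+i}|)$. By (3.7), $|g_j|\le C(j+1)^{-3/2}$ for $j\le n$. When $l=k$, the bound improves to $Cn^{-3/2}$. Splitting sums at $j=\sqrt n$ and using $G_n\le C/n$, we find

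$$(3.9)\qquad \|T_n\|\le\sum_{j<n}|g_j|\le Cn^{-1/4},\qquad nG_n-H_n=\sum_{j<n}(j+1)g_j^2\le Cn^{-1/2}.$$

*Convergence.* We have $\operatorname{var}(b'V_nb)\le4\|T_n\|^2\to0$, which gives the first limit.

Let $\tilde b$ be another vector with $\tilde b'\Gamma_n\tilde b\le1$, and let $\tilde g$ be its sequence in (2.1). Then

$$\operatorname{cov}(b'M_n,\sqrt n\,\tilde b'x_n)=\sqrt n\sum_{j<n}f_{n-1-j}\tilde g_j\to0 .$$

For the terms with $j\le n/2$ this follows from (2.2) and (3.9). For the others it follows from the Cauchy–Schwarz inequality and $|\tilde g_j|\le Cn^{-3/2}$.

Pass to a subsequence on which the mean and covariance of the Gaussian vector $\xi_n$ converge. Any centered linear combination of $\Gamma_n^{-1/2}M_n$ and $\xi_n$ is a linear form in $\varepsilon$ plus a centered quadratic form. The quadratic form has bounded variance, and its operator norm tends to zero by (3.9). Diagonalizing it shows that the combination is asymptotically normal. This gives the joint limit and the independence.

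Finally,

$$E|\xi_n|^2=n(Ex_n)'\Gamma_n^{-1}Ex_n+n\operatorname{tr}\{\Gamma_n^{-1}\operatorname{cov}(x_n)\}.$$

The first term is at most $l^2+o(1)$ by (3.8). The second is a sum of $k$ terms $nG_n$, each at most $1+o(1)$ by (3.9). If $l<k$, the limit is at most $(k-1)^2+k\le k^2$. If $l=k$, then $nG_n\le C/n$, and the limit is again at most $k^2$. □

Our lower bounds use a conditional form of the argument behind the van Trees inequality [7].

**Lemma 6.** *Let $y_{t+1}=c_t+\beta'z_t+\varepsilon_{t+1}$, where $c_t$ and $z_t$ are known functions of the past. Define $V_n,M_n,h_n$ from the $z_t$. Put $a=V_n^{-1}z_n$, and let $\tilde y_{n+1}$ be the least squares forecast. Let $\pi$ be a smooth prior density on a box, positive inside and vanishing with its gradient on the boundary. Assume that $|\nabla\log\pi|^2$ and $\|\nabla^2\log\pi\|$ are $\pi$-integrable, and that $E(h_n+|a|^2)$ is bounded on the box. Then every predictor satisfies*

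$$(3.10)\qquad \int F_n\,d\pi=E\{h_n+a'(\nabla^2\log\pi)a\}+E(\hat y_{n+1}-\tilde y_{n+1}-a'\nabla\log\pi)^2,$$

*where the expectations include $\beta\sim\pi$.*

*Proof.* The gradient of the log posterior is $S=M_n+\nabla\log\pi$, and its Hessian is $-V_n+\nabla^2\log\pi$. Put $U=\hat y_{n+1}-c_n-\beta'z_n$. Integration by parts in $\beta$, with the data fixed, gives

$$E(a'S)^2=E\{h_n-a'(\nabla^2\log\pi)a\}<\infty.$$

If $EU^2<\infty$, it also gives $E(U\,a'S)=Eh_n$. Expanding $E(U-a'S)^2$ then proves (3.10). If $EU^2=\infty$, both sides are infinite. □

**Theorem 2.** *For every $d\ge0$, least squares has $\sup_\Theta F_n=O(1/n)$. For $d\ge1$,*

$$\inf_{\hat y_{n+1}}\ \sup_{\Theta_1}F_n=\frac{(p+d)^2+o(1)}n,$$

*and least squares attains this value.*

*Proof.* The first assertion is part of Lemma 1. That lemma also makes $ne_n^2$ uniformly integrable. Along the subsequences in Lemma 5,

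$$nEe_n^2\to E(\xi'Z)^2=E|\xi|^2\le k^2.$$

This proves the upper bound uniformly on $\Theta_1$.

For the lower bound, apply Lemma 6 to $\pi_n$. In the coordinates $\beta$, its density does not depend on $n$. Lemma 3 gives $\Gamma_n\succeq cnI$, so Lemma 1 gives $E|a|^2\le E(h_n\|V_n^{-1}\|)\le Cn^{-2}$. By (3.10), Lemma 3 and Fatou's lemma,

$$\liminf_n\ n\inf_{\hat y_{n+1}}\sup_{\Theta_1}F_n\ge\min_{s\in[-\rho,0]^p}\Lambda(0,\dots,0,s).$$

As $\rho\to0$, the right side tends to $k^2$. □

Without a trend the gap comes from a different source, a second order effect near the unit root.

**Theorem 3.** *For $d=0$ and every $p\ge1$,*

$$\liminf_n\ n\inf_{\hat y_{n+1}}\sup_\Theta F_n>p .$$

*Proof.* Write the model as

$$\Delta y_t=-\alpha y_t/n+\sum_{i=1}^{p-1}c_i\Delta y_{t-i}+\varepsilon_{t+1}.$$

Give the $c_i$ independent $\cos^2$ densities on a box where $\sum|c_i|\le1/2$, and put $\chi=1-\sum c_i$. Independently, give $\alpha$ the density

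$$\pi_0(\alpha)\propto\cos^2v,\qquad v=\eta\log(\alpha/\alpha_0),\qquad\eta=1/50,$$

on the arch containing $v=0$. The constant $\alpha_0$ will be large. We have $\Phi(z)=(1-z)(1-\sum c_iz^i)+\alpha z/n$. It has one zero at $1+\alpha/(n\chi)+O(n^{-2})$, and its other zeros stay away from the closed unit disk. So the prior is supported in $\Theta$ for large $n$.

Let $\gamma=\alpha/\chi$, let $dJ=-\gamma J\,du+dW$ with $W$ a standard Brownian motion and $J(0)=0$, and put $Q=\int_0^1J^2$. We use the standard local-to-unity limits [3, 17], which hold along any convergent sequence of $(\alpha,c)$ in the support. With $D=\operatorname{diag}(1,\sqrt n,\dots,\sqrt n)$ and $z_t$ the regressor of $(\alpha,c)$, they state that, jointly,

$$D^{-1}V_nD^{-1}\Longrightarrow\operatorname{diag}(Q/\chi^2,\Sigma),\qquad\sqrt nD^{-1}z_n\Longrightarrow(-J(1)/\chi,\,N(0,\Sigma)).$$

Here $\Sigma$ is the nonsingular covariance matrix of $p-1$ successive values of the stationary autoregression with coefficients $c_i$.

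By Fatou's lemma and compactness, $\Gamma_n\succeq cD^2$ uniformly. Lemma 1 then supplies uniform integrability of $nh_n$ and $n|a|^2$, and (3.10) gives

$$(3.11)\qquad \liminf_n\ n\inf_{\hat y_{n+1}}\int F_n\,d\pi\ge p-1+\int\Big\{E\frac{J(1)^2}Q+\chi^2E\frac{J(1)^2}{Q^2}\,(\log\pi_0)''(\alpha)\Big\}d\pi .$$

With $\omega=(\gamma^2+2s)^{1/2}$, the Cameron–Martin formula [13] is

$$E\exp\Big(-s\int_0^TJ^2\Big)=e^{\gamma T/2}\{\cosh\omega T+(\gamma/\omega)\sinh\omega T\}^{-1/2}.$$

Differentiation in $T$ gives $EJ(1)^2e^{-sQ}=Ee^{-sQ}/(\gamma+\omega\coth\omega)$. Integrate this against $s^i\,ds$, $i=0,1$, and substitute $\omega=\gamma+u$. As $\gamma\to\infty$,

$$E\frac{J(1)^2}{Q^{1+i}}=\frac{1+O(e^{-2\gamma})}2\int_0^\infty\Big(\gamma u+\frac{u^2}2\Big)^ie^{-u/2}\Big(1+\frac u{2\gamma+u}\Big)^{3/2}du .$$

This is $1+3/(2\gamma)+O(\gamma^{-2})$ for $i=0$, and $2\gamma+O(1)$ for $i=1$. Since $1/2\le\chi\le3/2$, for large $\alpha_0$ we have, throughout the support,

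$$E\frac{J(1)^2}Q\ge1+\frac1{2\alpha},\qquad\chi^2E\frac{J(1)^2}{Q^2}\le4\alpha .$$

Also $|(\log\pi_0)''|\cos^2v\le3\eta/\alpha^2$. So the right side of (3.11) exceeds $p$ by at least a positive multiple of

$$\int\big(\tfrac12\cos^2v-12\eta\big)\frac{d\alpha}\alpha=\big(\tfrac14-12\eta\big)\int\frac{d\alpha}\alpha>0 .\qquad\square$$

Theorems 1–3 together show that $\kappa_A(\Theta)<\kappa_F(\Theta)<\infty$ for every $p\ge1$ and $d\ge0$.

## 4. The conflict between the APE and the FPE

Different optimal constants would still leave room for one predictor that attains both. With a trend this is impossible, even if only the optimal *rate* is required of the FPE.

**Theorem 4.** *Let $d\ge1$. For $B\ge k^2$, let $\kappa(B)$ be the infimum of the APE constants on $\Theta_1$ of all predictors whose FPE constant on $\Theta_1$ is at most $B$. There are $c,C>0$, depending only on $p,d,K$, such that*

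$$(4.1)\qquad \kappa+ce^{-CB}\le\kappa(B)\le\kappa+Ce^{-cB}.$$

*In particular, on either $\Theta_1$ or $\Theta$, every predictor with APE constant $\kappa$ has $\limsup_n n\sup_\theta F_n(\theta)=\infty$.*

*Proof.* For the lower bound, take a predictor with FPE constant at most $B$. Use $\pi_n$ with $\rho=1$, and put $m=\lfloor n^{1/(d+1)}\rfloor$. By (2.7) and (2.8),

$$(4.2)\qquad \int\sum_{t=m}^{n-1}F_t\,d\pi_n\ge\kappa\log n-d^2\log m-C .$$

We show that the times before $m$ cost strictly more than $d^2\log m$. Below, $o(1)$ refers to $t\to\infty$, uniformly over $n\ge t^{d+1}$ and over the support of $\pi_n$.

Given $\Phi$, the filtered data $(\Phi y)_s=\tau_s+\varepsilon_s$ follow a polynomial regression. Let $\tilde y_{t+1}$ be the forecast that uses this $\Phi$ and fits the trend by least squares. The leverage in this regression is $\{d^2+o(1)\}/t$, and the vector $a$ of Lemma 6 satisfies $|a|^2\le Ct^{-2}$. Apply that lemma to $\mu$ alone, conditionally on $\Phi$. Since $(x-y)^2\ge x^2/2-y^2$,

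$$(4.3)\qquad \int F_t\,d\pi_n\ge\frac{d^2+o(1)}t+\frac12\int E_\theta(\hat y_{t+1}-\tilde y_{t+1})^2\,d\pi_n .$$

Fix $\theta$ in the support. Obtain $\theta^*$ by replacing $\lambda_1$ with $\lambda^*=\lambda_1-\epsilon$, where $\epsilon=Lt^{-d-1/2}$ and $L$ is chosen below. For large $t$ we have $\theta^*\in\Theta_1$, and $t(1-\lambda^*)=o(1)$. Under $\theta^*$,

$$(\Phi y)_s=\tau_s+\varepsilon_s-\epsilon w_s,\qquad w_s=\sum_{j=1}^{s-1}(\lambda^*)^{j-1}(\tau_{s-j}+\varepsilon_{s-j}).$$

Since $\operatorname{var}(w_s)\le t$, we have, in $L^2$ and uniformly in $s\le t+1$,

$$(4.4)\qquad \sqrt t\,\epsilon w_s=L\mu_{d-1}(s/t)^d/d+o(1).$$

Let $P_d$ be the monic Legendre polynomial on $[0,1]$. It is the residual of $u^d$ after projection on polynomials of lower degree, and $P_d(1)>0$. The weights of the polynomial extrapolation have a bounded absolute sum. So by (4.4), under $\theta^*$,

$$\sqrt t\,(\tilde y_{t+1}-\theta^{*\prime}x_t)=L\mu_{d-1}P_d(1)/d+\eta_t,\qquad E\eta_t^2=d^2+o(1).$$

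For large $t$ the assumed FPE bound gives $tE_{\theta^*}(\hat y_{t+1}-\theta^{*\prime}x_t)^2\le2B$. Take $L=C\sqrt B$ with $C$ large. By Chebyshev's inequality, the event

$$\mathcal B=\{\sqrt t\,|\hat y_{t+1}-\tilde y_{t+1}|\ge1\}$$

has $P_{\theta^*}(\mathcal B)\ge1/2$.

By (4.4), the laws of $y_1,\dots,y_t$ satisfy

$$\mathrm{KL}(P_{\theta^*}\|P_\theta)=\tfrac12\sum_{s\le t}E_{\theta^*}(\epsilon w_s)^2\le CB.$$

This divergence is at least $P_{\theta^*}(\mathcal B)\log\{1/P_\theta(\mathcal B)\}-\log2$. Hence $P_\theta(\mathcal B)\ge ce^{-CB}$, and (4.3) becomes

$$\int F_t\,d\pi_n\ge\{d^2+ce^{-CB}+o(1)\}/t .$$

Sum over $t<m$ and add (4.2). Since $\log m\sim(\log n)/(d+1)$, the lower bound in (4.1) follows. It implies the last assertion of the theorem, because $\Theta_1\subset\Theta$.

For the upper bound, use the predictor of Theorem 1 with

$$b_t=\min(t^{-1/3},\,U\sqrt{h_t}),\qquad U=\sqrt B/k-1 .$$

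Its distance from $\theta'x_t$ is at most $|e_t|+U\sqrt{h_t}$. By Lemmas 1 and 5 and Minkowski's inequality, its FPE constant is at most $(1+U)^2k^2=B$.

Along the subsequences in Lemma 5, $(te_t^2,th_t)\Longrightarrow(|\xi|^2Z_1^2,|\xi|^2)$, where $Z_1$ is standard normal and independent of $\xi$. Uniform integrability and the portmanteau theorem give

$$\limsup_t\ t\sup_{\Theta_1}E\{e_t^2;\,e_t^2\ge U^2h_t\}\le k^2E\{Z_1^2;\,|Z_1|\ge U\}\le Ce^{-cB}.$$

The terms $E\{e_t^2;|e_t|>t^{-1/3}\}$ are uniformly summable. Now (2.9) completes the proof. □

**Remark 3.** The two-point step is the superefficiency argument of Hodges and Le Cam, in a quantitative form like that of Brown and Low [2]. The truncation is the limited translation idea of Efron and Morris [4]. Yang [21] used a related argument to show that consistent model selection is incompatible with rate-optimal estimation. In Theorem 4 the model is fixed, and both criteria measure one-step squared prediction error.

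**Remark 4.** For stationary Markov chains, Han, Jana and Wu [8] turn cumulative bounds into one-step bounds by averaging over time shifts. Model (1.1) has no such invariance, and (2.7) shows how unevenly its information can arrive.

Finally, we return to least squares. By Theorem 2, both of its constants on $\Theta_1$ are at most $k^2$. At $\Phi=(1-z)^p$, the calculation in Lemma 3 with $\alpha=0$, together with Lemmas 1 and 5, gives $nF_n\to k^2$. Both constants therefore equal $k^2$, in agreement with the coincidence found in [11]. This common value is optimal for the FPE, and it exceeds the optimal APE constant by $p(p+1)$. We have not determined the exact value of $\kappa_F(\Theta)$, where seasonal unit roots and a vanishing trend are allowed.
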